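\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Subexponential Reduction of Neural Networks via Linear Lumping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{NNs Reduction via Linear Lumping}
\institute{}
\maketitle

\begin{abstract}
Lumping reduces a neural network without data or retraining, and the value
of every removed neuron can be read off the reduced network. Its exact form
requires proportional neurons. It is natural to ask how much more can be
gained by reading each neuron, approximately, as a linear combination.

We determine the answer up to logarithmic factors in the exponent. A network
of fixed depth with $d$ inputs, arbitrary widths and arbitrary weights can be
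lumped into one layer of $\exp(\widetilde O(\sqrt d/\eps))$ ReLU neurons.
On every input from a given compact set, every node is recovered up to $\eps$
times the bound obtained by propagating absolute values through the network.
The reduced layer does not depend on the weights. We also prove that
$\exp(\Omega(\sqrt d/\eps))$ neurons are necessary for small
$\eps\ge d^{-1/2}$, already with one hidden layer.

As a consequence, the entrywise ReLU of any matrix of rank $d$ can be
approximated with rank $\exp(\widetilde O(\sqrt d/\eps))$ and relative error
$\eps$ in any entrywise $\ell_p$ norm. For $2<p<\infty$ we show that no
polynomial rank suffices.
\end{abstract}

\section{Introduction}

The growth of \emph{Neural Networks} (\emph{NNs}) has made compression a
standard step of their deployment. \emph{Pruning} removes weights or neurons,
\emph{Tensor Decomposition} factors the weight matrices, and
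\emph{Quantization} shortens their entries \cite{deng}. These methods are
usually assessed on a dataset, and the accuracy that they lose is restored by
further training.

State space reduction for Markov chains follows a different standard.
\emph{Lumpability} identifies states in such a way that quantities of the
original chain can be recovered from the smaller one \cite{buchholz,kemeny}.
Ressi, Romanello, Piazza and Rossi \cite{ressi} brought this idea to ReLU
networks by merging proportional neurons. Their quotient needs no data, holds
on all inputs, and retains the value of every neuron. They also observed that
a linear dependence among incoming weights does not survive the activation
function, and that Principal Component Analysis (PCA) moves further towards
approximation. They left open how much reduction linear dependence can give,
and at what accuracy.

The rank of the weights does not settle this question. The weight vectors of
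a layer with $d$ inputs span at most $d$ dimensions, but its neurons may
compute any number of linearly independent functions. If a relative error
$\eps$ is allowed, a net of the input set brings the dimension down to
$(3/\eps)^d$. The issue is whether an exponent linear in $d$ is unavoidable.

We show that it is not, and that the right exponent is $\sqrt d/\eps$. Below,
$\widetilde O$ hides powers of $\log(d/\eps)$ at fixed depth.
\begin{itemize}
\item Every network, on every compact input set, has a \emph{linear lumping}
with $\exp(\widetilde O(\sqrt d/\eps))$ neurons, from which all its nodes are
recovered on all inputs (Theorem~\ref{thm:upper}). No assumption is made on
widths, weights or biases.
\item This size is optimal up to the logarithmic factors, even if only the
outputs are to be recovered and the reduced network may have any depth
(Theorem~\ref{thm:lower}).
\item The bound applies to the ReLU of any matrix of rank $d$
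(Corollary~\ref{cor:matrix}). In the Euclidean norm it is attained by deleting
neurons and passing their outgoing weights to the remaining ones
(Corollary~\ref{cor:delete}), which is the operation considered in
\cite{ressi}.
\end{itemize}
The reduction rests on a Markov chain. After a proportional rescaling, each
neuron applies a Lipschitz function to an average over one step of a chain
that walks back to the inputs. We approximate such nested averages with an
error governed by a second moment of the chain.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prel}
fixes the definitions. The reduction is constructed in
Section~\ref{sec:lump} and the lower bounds are proved in
Section~\ref{sec:opt}. Section~\ref{sec:concl} lists what remains open.

\section{Related Work}\label{sec:related}

Our starting point is \cite{ressi}, which extends the bisimulation quotient of
\cite{prabhakar}. Neurons with similar values on a dataset are merged in
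\cite{ashok}, and replaced by linear combinations of other neurons in
\cite{chau,suzuki}. The size reached by these methods depends on the
redundancy found in the given network. Our results say how much redundancy is
always present.

The closest data-free guarantee for deep networks that we know is due to
Wang, Wang and Ziyin \cite{wang}. They obtain width $O(\log^d(1/\eps))$ for
analytic activations. The inputs must lie within a radius of holomorphy, the
constants depend on the network, and ReLU is left open. Our bound covers ReLU
and is uniform over networks and input sets. It addresses large $d$, whereas
theirs addresses small $\eps$.

If a single output of a shallow network is to be preserved, sampling
polynomially many neurons is enough \cite{barron,talagrand}. Path norms play
the corresponding role for deep networks \cite{klusowski,nakhleh}, and the
view of normalized weights as a Markov chain appears in \cite{klusowski}. The
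sample depends on the output. A lumping must serve all nodes at once, so its
size is related to a Kolmogorov width. Lower bounds of this type for single
neurons are given in \cite{barron,yehudai}. For one hidden layer on the
Euclidean ball, an upper bound of the same order as ours follows from
Jackson's theorem. On a general input set that argument needs degree
$d/\eps$, and hence exponential size. Entrywise functions of low-rank matrices
are studied in \cite{sarlos} for their computational hardness, and in
\cite{budzinskiy} for smooth functions and absolute error.

Several of our tools are borrowed. Lemma~\ref{lem:anchor} produces a
volumetric spanner \cite{hazan} by the exchange argument of \cite{bhaskara}.
Lemmas~\ref{lem:prob} and~\ref{lem:mean} are polynomial counterparts, in the
sense of \cite{beals}, of quantum amplitude and mean estimation
\cite{brassard,heinrich,montanaro}. Lemma~\ref{lem:avg} uses multilevel Monte
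Carlo \cite{giles}, which was combined with quantum estimation of nested
expectations in \cite{blanchet}. We prove all four directly, without quantum
computation. The proof of Theorem~\ref{thm:lower} adapts to the sphere the
pattern matrix method \cite{sherstov} and the rapidly decaying dual
polynomials of \cite{bun}. The character sum in Theorem~\ref{thm:lp} comes
from the communication complexity of matrix rank \cite{storozhenko,sun}.

\section{Preliminaries}\label{sec:prel}

We write $[k]=\{0,\dots,k\}$ and $(k]=\{1,\dots,k\}$. Logarithms are in base
$2$. The letter $C$ denotes an absolute constant, which may change from one
occurrence to the next.

\subsection*{Neural Networks}

\begin{definition}[Neural Network]
A NN $\mathcal N$ with $k$ layers consists of disjoint finite sets of nodes
$\mathcal S_0,\dots,\mathcal S_k$ and, for $\ell\in(k]$, of weights
$W_\ell:\mathcal S_{\ell-1}\times\mathcal S_\ell\to\R$, biases
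$b_\ell:\mathcal S_\ell\to\R$, and a $1$-Lipschitz activation
$A_\ell(v):\R\to\R$ for each $v\in\mathcal S_\ell$. Let $d=|\mathcal S_0|$.
On input $x\in\R^d$, a node $u\in\mathcal S_0$ has value $h_u(x)=x_u$, and a
node $v\in\mathcal S_\ell$ has value
\[
h_v(x)=A_\ell(v)\Big(\sum_{u\in\mathcal S_{\ell-1}}W_\ell(u,v)h_u(x)
+b_\ell(v)\Big).
\]
The nodes of $\mathcal S_k$ are the outputs.
\end{definition}

ReLU, LeakyReLU and the identity are admissible activations. The inputs range
over a compact set $\Omega\subset\R^d$. Since the weights are arbitrary, the
error at a node has to be measured in a unit attached to that node.

\begin{definition}[Sensitivity and Scale]
The \emph{sensitivity} of $v\in\mathcal S_\ell$ is
\[
a_v(x)=\Big|\sum_{u}W_1(u,v)x_u\Big|\ \text{ if }\ell=1,\qquad
a_v(x)=\sum_{u}|W_\ell(u,v)|\,a_u(x)\ \text{ if }\ell\ge2 .
\]
The \emph{scale} of $v$ is $s_v=\max_{x\in\Omega}a_v(x)$.
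\end{definition}

Each $a_v$ is a seminorm, and induction on $\ell$ gives
\begin{equation}\label{eq:lip}
|h_v(x)-h_v(x')|\le a_v(x-x').
\end{equation}
Thus $s_v$ bounds the variation of $v$ when no cancellation after the first
layer is taken into account. It does not depend on the linear coordinates
chosen for the inputs. Multiplying a ReLU neuron by $\rho>0$ and its outgoing
weights by $1/\rho$ multiplies its scale by $\rho$ and leaves all other scales
unchanged.

\begin{example}\label{ex:l1}
Let $\Omega$ be the unit ball of $\ell_1^d$ and let $v$ compute
$\sum_u\ReLU(x_u)$. Each of the $d$ neurons feeding $v$ has scale $1$, and so
does $v$. An error $\eps$ at each neuron only guarantees an error $d\eps$ at
$v$. Hence it is not enough to approximate the neurons one at a time.
\end{example}

\subsection*{Lumpability}

In an exactly lumpable Markov chain that starts uniformly within each class,
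the probability of a state is a fixed multiple of the probability of its
class \cite{buchholz}. In the proportional quotient of \cite{ressi}, the value
of a neuron is a fixed multiple of the value of its representative. In both
cases the original state is a linear function of the reduced one. We take
this property as the definition.

\begin{definition}[Linear Lumping]
An \emph{$\eps$-linear lumping} of $\mathcal N$ on $\Omega$, of size $m$,
consists of a layer $\mathcal U:\R^d\to\R^m$ of ReLU neurons and of an affine
map $R_v:\R^m\to\R$ for each non-input node $v$, such that
\[
|h_v(x)-R_v(\mathcal U(x))|\le\eps\,s_v\qquad\text{for all }x\in\Omega .
\]
The \emph{reduced NN} has hidden layer $\mathcal U$ and outputs $R_v$, for
$v\in\mathcal S_k$.
\end{definition}

The neurons of $\mathcal U$ need not belong to $\mathcal N$. This freedom is
necessary.

\begin{example}\label{ex:caps}
A spherical cap $\{x:\langle w,x\rangle>1/2\}$ has measure at most $e^{-d/8}$
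\cite{ball}. A greedy choice therefore gives at least $e^{d/8}$ unit vectors
$w_j$ with pairwise inner products at most $1/2$. On the unit ball, the
neurons $\ReLU(\langle w_j,x\rangle-1/2)$ have scale $1$. Neuron $j$ takes
the values $0$ and $1/2$ on the inputs $0$ and $w_j$, while all the others
vanish on both. So no neuron can be recovered from the others with error below
$1/4$, whether by proportionality, by linear dependence or by any other rule.
\end{example}

\section{Linear Lumping of Neural Networks}\label{sec:lump}

We prove a stronger estimate than the definition requires. The errors of all
nodes are dominated by one and the same combination of sensitivities.

\begin{theorem}\label{thm:upper}
Let $\Omega\subset\R^d$ be compact, $k\ge1$ and $0<\eps\le1$. There are points
$x^1,\dots,x^n\in\Omega$ with $n\le2d$, functions $\lambda_i\ge0$ on $\Omega$
with $\sum_i\lambda_i\le1$, and a layer $\mathcal U$ of $m$ ReLU neurons with
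\begin{equation}\label{eq:size}
\log m\le\frac{\sqrt d}{\eps}\Big(Ck\log\frac{2d}{\eps}\Big)^{8k},
\end{equation}
that have the following property. For every NN with at most $k$ layers and
each of its non-input nodes $v$, there is an affine map $R_v$ such that
\begin{equation}\label{eq:main}
|h_v(x)-R_v(\mathcal U(x))|\le\eps\sum_{i=1}^n\lambda_i(x)\,a_v(x^i)
\le\eps\,s_v\qquad\text{for all }x\in\Omega .
\end{equation}
\end{theorem}

For a given network, $d$ can be replaced by the rank of $W_1$, by projecting
$\Omega$ onto the span of the weight vectors of the first layer.

The proof rewrites the inputs in redundant coordinates, approximates every
node by a sum of functions of few coordinates, and implements these functions
with ReLU neurons. We start with the coordinates.

\begin{lemma}\label{lem:anchor}
Suppose that $\Omega$ spans $\R^d$, and let $n=2d$. There are
$x^1,\dots,x^n\in\Omega$ and a linear map $c:\R^d\to\R^n$ such that
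$x=\sum_ic_i(x)x^i$ and $\sum_ic_i(x)^2\le1$ for all $x\in\Omega$.
\end{lemma}

\begin{proof}
Choose the points, with repetitions allowed, to maximize $\det S$, where
$S=\sum_ix^i(x^i)^\top$. Put $c_i(x)=(x^i)^\top S^{-1}x$ and
$\tau(x)=x^\top S^{-1}x$. Then $\sum_ic_i(x)x^i=x$ and
$\sum_ic_i(x)^2=\tau(x)$. Since $\sum_i\tau(x^i)=d$, some $i$ has
$\tau(x^i)\le1/2$. Replacing this $x^i$ by $x\in\Omega$ multiplies $\det S$ by
$(1-\tau(x^i))(1+\tau(x))+c_i(x)^2$. This factor is at most $1$, so
$\tau(x)\le1$. \qed
\end{proof}

For the next three lemmas, fix a finite set $\Gamma\subset[-1,1]$ and an
integer $J$ with $4^J\ge2n$. A real function on $\Gamma^n$ has \emph{degree}
at most $D$ if it is a sum of functions of at most $D$ coordinates each.
Degrees are subadditive under products.

\begin{definition}[Estimator and Profile]
An \emph{estimator} of degree at most $D$ is a family of random variables
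$X(c)$, $c\in\Gamma^n$, with values in a common finite subset of $\R$, such
that every function $c\mapsto\Pr[X(c)=y]$ has degree at most $D$. A function
$f$ on $\Gamma^n$ has \emph{profile} $V:\Gamma^n\to\R$ if, for each
$r\in[J]$, there is an estimator $X_r$ of degree less than $2^r$ with
\[
\E\,(X_r(c)-f(c))^2\le4^{-r}V(c)\qquad\text{for all }c\in\Gamma^n .
\]
\end{definition}

We usually omit the argument $c$. A mixture of estimators with fixed weights
has degree at most the maximum of their degrees. A function of independent
estimators has degree at most the sum of their degrees. In particular, if $f$
has profile $V$ and $\varphi$ is $1$-Lipschitz, then $\varphi\circ f$ has
profile $V$. So activations cost nothing, and the work lies in the weighted
sums.

\begin{lemma}\label{lem:prob}
For every integer $q\ge1$ there are random variables $Y(t)$, $t\in[0,1]$, with
values in a common finite set, whose probabilities are polynomials in $t$ of
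degree at most $4q$, and such that $\E\,(Y(t)-t)^2\le Ct/q^2$.
\end{lemma}

\begin{proof}
Write $t=\sin^2\theta$, and let $F(\alpha)=(\sin q\alpha/(q\sin\alpha))^2$.
This is an even trigonometric polynomial in $2\alpha$ of degree $q-1$, with
values in $[0,1]$. Let $\theta_l=\pi l/(3q)$ for $0\le l<3q$. Since $F^3$ has
degree less than $3q$, the sum $K=\sum_lF(\theta-\theta_l)^3$ does not depend
on $\theta$. Taking $\theta=0$ shows that $K\ge1$.

Draw $l$ with probability $F(\theta-\theta_l)^3/K$, and put
$Y_0=\sin^2\theta_l$. The indices $l$ and $-l$ modulo $3q$ give the same
value. Hence the probability of each value is even in $\theta$, and it is a
polynomial of degree at most $3q$ in $\cos2\theta=1-2t$.

Let $\alpha$ be the distance from $\theta-\theta_l$ to $\pi\mathbb Z$. The
probability of $l$ is at most $\min\{1,(\pi/(2q\alpha))^6\}$, and the points
$\theta_l$ are $\pi/(3q)$ apart. Therefore $\E\alpha^4\le C/q^4$. Since
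$|\sqrt{Y_0}-\sqrt t|\le\alpha$, we have
$|Y_0-t|\le\alpha(2\sqrt t+\alpha)$, and so
$\E(Y_0-t)^2\le C(t/q^2+1/q^4)$.

Now let $Y=0$ with probability $F(\theta)$, independently of $l$, and let
$Y=Y_0$ otherwise. As a function of $t$, $F(\theta)$ is a polynomial of degree
$q-1$ that maps $[0,1]$ into itself and equals $1$ at $t=0$. Markov's
inequality for derivatives gives $1-F(\theta)\le q^2t$. Also
$tF(\theta)\le1/q^2$. Thus
\[
\E(Y-t)^2\le t/q^2+C\min\{1,q^2t\}\,(t/q^2+1/q^4)\le Ct/q^2 ,
\]
as required. \qed
\end{proof}

\begin{lemma}\label{lem:mean}
Let $Z$ be an estimator of degree at most $D$ with $\E Z^2\le9V$, where $V$ is
a function on $\Gamma^n$ with $1\le V\le2n$. For each integer $1\le q\le2^J$
there is an estimator $Y$ of degree at most $24JqD$ with
$\E(Y-\E Z)^2\le CJV/q^2$.
\end{lemma}

\begin{proof}
Let $\phi_0(z)=\min\{1,\ReLU(z)\}$ and $\omega_0=1$. For $e\in(2J]$ let
$\omega_e=2^{e-1}$ and $\phi_e(z)=\phi_0(z/\omega_e-1)$. These functions
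vanish for $z\le0$, and for $z>0$ they satisfy
\[
\sum_e\omega_e\phi_e(z)=\min\{z,4^J\},\qquad
\sum_e\omega_e^2\phi_e(z)\le1+\tfrac43z^2 .
\]
Consider the functions $t_{e,\pm}=\E\,\phi_e(\pm Z)$, of which there are at
most $6J$. They have values in $[0,1]$ and degree at most $D$, and
$\sum_{e,\pm}\omega_e^2t_{e,\pm}\le13V$. Since $\sqrt V\le2^J$ and $q\le2^J$,
\[
\Big|\E Z-\sum_{e,\pm}\pm\omega_et_{e,\pm}\Big|
\le4^{-J}\E Z^2\le9\sqrt V/q .
\]
Let $Y_{e,\pm}$ be independent variables given by Lemma~\ref{lem:prob} at
$t=t_{e,\pm}$. Each is an estimator of degree at most $4qD$, so
$Y=\sum_{e,\pm}\pm\omega_eY_{e,\pm}$ has degree at most $24JqD$. The Minkowski
and Cauchy--Schwarz inequalities give
\[
\big(\E(Y-\E Z)^2\big)^{1/2}\le\frac Cq\sum_{e,\pm}\omega_e\sqrt{t_{e,\pm}}
+\frac{9\sqrt V}q\le\frac{C\sqrt{JV}}q ,
\]
which is the claim. \qed
\end{proof}

\begin{lemma}\label{lem:avg}
There is an absolute constant $C_0\ge1$ such that the following holds with
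$\Lambda=C_0J^4$. Let $B>0$, and let finitely many functions $f_u$ have
profiles $BV_u$, where $1\le V_u\le2n$. If $\sum_u|w_u|=1$, then
$\sum_uw_uf_u$ has profile $\Lambda^2B\sum_u|w_u|V_u$.
\end{lemma}

\begin{proof}
Dividing by $\sqrt B$, we assume $B=1$. Put $f=\sum_uw_uf_u$ and
$V=\sum_u|w_u|V_u$, and let $X_{u,j}$ be the estimators of $f_u$. For
$j\in(J]$, draw $u$ with probability $|w_u|$ and set
\[
Z_j=\mathrm{sign}(w_u)\,2^j\,(X_{u,j}-X_{u,j-1}),
\]
where the two estimators are independent given $u$. Then $Z_j$ has degree
less than $2^{j+1}$, and $\E Z_j^2\le9V$.

Fix $r\in[J]$. The function $f^0=\sum_uw_u\E X_{u,0}$ has degree $0$, so it is
constant. By telescoping,
\begin{equation}\label{eq:tele}
\Big|f-f^0-\sum_{j=1}^r2^{-j}\E Z_j\Big|
=\Big|\sum_uw_u(f_u-\E X_{u,r})\Big|\le2^{-r}\sqrt V .
\end{equation}
For $j\in(r]$ let $q_j=\lfloor2^{r-j}/(48J^2)\rfloor$. If $q_j\ge1$, let $Y_j$
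be given by Lemma~\ref{lem:mean} for $Z_j$ and $q_j$. If $q_j=0$, let $Y_j=0$,
and note that $|\E Z_j|\le3\sqrt V$. In both cases $Y_j$ has degree less than
$2^r/J$, and
\[
\big(\E(Y_j-\E Z_j)^2\big)^{1/2}\le\frac{C\sqrt{JV}}{\max\{1,q_j\}}
\le CJ^{5/2}\,2^{j-r}\sqrt V .
\]
Taking the $Y_j$ independent, the estimator $f^0+\sum_{j=1}^r2^{-j}Y_j$ has
degree less than $2^r$. By \eqref{eq:tele}, its root mean square distance from
$f$ is at most $CJ^{7/2}2^{-r}\sqrt V$. \qed
\end{proof}

The number of summands does not appear in Lemma~\ref{lem:avg}. This is why the
widths of the network play no role.

\begin{proof}[of Theorem~\ref{thm:upper}]
Restricting to the span of $\Omega$, we may assume that this span is $\R^d$.
Take $n=2d$, the points $x^i$ and the map $c$ from Lemma~\ref{lem:anchor}. Let
$\delta=\eps/5$, and let $\Gamma$ be a grid of $[-1,1]$ with mesh at most
$\delta/n$.

Let $J$ be the least positive integer with
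$2^J\ge(C_0J^4)^k\sqrt n/\delta$, and put $D=2^J$. In particular $4^J\ge2n$.
The inequality holds for $J=\lceil Ck^2\log(n/\delta)\rceil$ with $C$ large.
By minimality,
\begin{equation}\label{eq:D}
\Lambda^k\sqrt n/\delta\le D\le2\Lambda^k\sqrt n/\delta
\le\big(Ck^8\log^4(n/\delta)\big)^k\sqrt n/\delta .
\end{equation}

\smallskip\noindent\emph{Step 1: the Markov chain.}
Fix a NN. For each non-input node $v$ put
\[
\rho_v=\sum_ia_v(x^i),\qquad
H_v(c)=h_v\Big(\sum_ic_ix^i\Big)-h_v(0)\quad(c\in[-1,1]^n).
\]
By \eqref{eq:lip},
\begin{equation}\label{eq:H}
|H_v(c)-H_v(c')|\le\sum_i|c_i-c_i'|\,a_v(x^i),\qquad|H_v|\le\rho_v .
\end{equation}
A node with $\rho_v=0$ is constant, so it is recovered exactly, and we omit it
from the sums below. For the other nodes define
\[
f_v=\frac{\sqrt n}{\rho_v}H_v,\qquad
V_v(c)=\sum_i\frac{a_v(x^i)}{\rho_v}\,(1+nc_i^2)\in[1,2n].
\]
We treat the coordinates $i\in(n]$ as a new input layer, with
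$f_i=\sqrt n\,c_i$ and $V_i=1+nc_i^2$. The function $f_i$ has profile $V_i$:
take $X_0=0$ and $X_r=f_i$ for $r\ge1$.

Give $v\in\mathcal S_1$ the incoming weights
$w_i=\sum_uW_1(u,v)x^i_u/\rho_v$. Give $v\in\mathcal S_\ell$, $\ell\ge2$, the
incoming weights $w_u=W_\ell(u,v)\rho_u/\rho_v$. In both cases the definition
of sensitivity yields
\[
\sum_u|w_u|=1,\qquad V_v=\sum_u|w_u|V_u ,
\]
so the $|w_u|$ are the transition probabilities of a chain. Moreover,
$f_v=\varphi_v(\sum_uw_uf_u)$ with
\[
\varphi_v(s)=\frac{\sqrt n}{\rho_v}
\Big(A_\ell(v)\big(y_v+\rho_vs/\sqrt n\big)-A_\ell(v)(y_v)\Big),
\]
where $y_v$ is the argument of the activation of $v$ on input $0$. The
function $\varphi_v$ is $1$-Lipschitz. By Lemma~\ref{lem:avg} and induction,
$f_v$ has profile $\Lambda^{2\ell}V_v$ for all $v\in\mathcal S_\ell$.

Let $g_v=(\rho_v/\sqrt n)\,\E X_J$, where $X_J$ is the last estimator of
$f_v$. Then $g_v$ has degree less than $D$. From \eqref{eq:D} and
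$\sqrt{V_v}\le V_v$ we get, on $\Gamma^n$,
\begin{equation}\label{eq:g}
|g_v(c)-H_v(c)|\le\frac{\rho_v\Lambda^k}{D\sqrt n}V_v(c)
\le\delta\sum_i\Big(\frac1n+c_i^2\Big)a_v(x^i).
\end{equation}
In particular $|g_v|\le2\rho_v$.

\smallskip\noindent\emph{Step 2: smoothing.}
Extend the identity on $[-1,1]$ to a $1$-Lipschitz triangle wave of period
$4$. Let $\kappa:\R\to\Gamma$ be this wave followed by rounding to a nearest
grid point. Let $\xi_1,\dots,\xi_n$ be independent, with density on $[-2,2]$
given by the Fej\'er kernel of order $N$ and period $4$. Since
$\E\xi_i^2\le C/N$, we can choose $N\le C(n/\delta)^2$ so that
$c_i'=\kappa(c_i+\xi_i)$ satisfies $\E|c_i'-c_i|\le\delta/n$ for all
$c_i\in[-1,1]$. It follows that $\E(c_i')^2\le c_i^2+1/n$.

Define $G_v(c)=\E\,g_v(c')$ for $c\in\R^n$. By \eqref{eq:H} and \eqref{eq:g},
\begin{equation}\label{eq:G}
|G_v(c)-H_v(c)|\le\delta\sum_i\Big(\frac3n+c_i^2\Big)a_v(x^i)
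\qquad\text{on }[-1,1]^n .
\end{equation}
Each summand of $g_v$ involves fewer than $D$ coordinates. Hence $G_v$ is a
linear combination of the functions $\cos(\frac\pi2\langle\zeta,c\rangle)$ and
$\sin(\frac\pi2\langle\zeta,c\rangle)$, where $\zeta\in\{-N,\dots,N\}^n$ has
fewer than $D$ nonzero entries. There are at most $T=(2nN+1)^D$ such vectors.
Since $|G_v|\le2\rho_v$ on all of $\R^n$, its Fourier coefficients give such a
combination with coefficients of absolute value at most $2\rho_v$.

\smallskip\noindent\emph{Step 3: the reduced layer.}
The function $x\mapsto\frac\pi2\langle\zeta,c(x)\rangle$ is linear and maps
$\Omega$ into $[-2nN,2nN]$. On this interval, replace $\cos$ and $\sin$ by
their piecewise linear interpolants with step $\delta/(4nT)$. This changes
$G_v(c(x))$ by at most $\delta\rho_v/n$. Each interpolant is an affine
function of ReLU neurons, one for each knot. Let $\mathcal U$ consist of these
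neurons, for all $\zeta$. It does not depend on the network, and it has
$m\le CT^2n^2N/\delta$ neurons. Thus $\log m\le CD\log(n/\delta)$, and
\eqref{eq:D} gives \eqref{eq:size}.

Let $R_v$ be the resulting combination plus $h_v(0)$. By \eqref{eq:G},
inequality \eqref{eq:main} holds with $\lambda_i(x)=(4/n+c_i(x)^2)/5$. These
weights have sum at most $1$ by Lemma~\ref{lem:anchor}. \qed
\end{proof}

The weights $\lambda_i(x)$ are the same for all nodes. So \eqref{eq:main}
bounds the error of a whole layer in every norm that is monotone in the
absolute values of the coordinates. Let $\|\cdot\|_p$ denote the entrywise
$\ell_p$ norm.

\begin{corollary}\label{cor:matrix}
Let $A$ be a real matrix of rank $d$, let $1\le p\le\infty$ and $0<\eps\le1$.
There is a matrix $B$ with $\|\ReLU(A)-B\|_p\le\eps\|A\|_p$ and
\[
\log\operatorname{rank}B\le C\,\frac{\sqrt d}\eps\log^8\frac{2d}\eps .
\]
\end{corollary}

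\begin{proof}
Write the nonzero columns of $A$ as $t_jWy^j$, where $W$ has $d$ columns,
$t_j>0$ and $\|Wy^j\|_p=1$. Apply Theorem~\ref{thm:upper} with $k=1$ and
$\Omega=\{y^j\}$ to the layer $\ReLU(Wx)$. By \eqref{eq:main} and the triangle
inequality, each $\ReLU(Wy^j)$ is within $\ell_p$ distance $\eps$ of a fixed
subspace of dimension at most $m+1$. Multiply by $t_j$. \qed
\end{proof}

For $p=2$ this is a guarantee for PCA on the activations of a layer, for every
width and every dataset (biases raise the rank by at most one). In the
Euclidean norm we can also avoid new neurons, in contrast with
Example~\ref{ex:caps}. Let $h_\ell(x)$ and $a_\ell(x)$ be the vectors of
values and sensitivities of layer $\ell$.

\begin{corollary}\label{cor:delete}
Let $m$ be as in Theorem~\ref{thm:upper} and let $\ell\in(k]$. There are a set
$S\subseteq\mathcal S_\ell$ of at most $4(m+2d+1)$ neurons and a matrix $R$
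such that
\[
\|h_\ell(x)-R\,h_\ell(x)|_S\|_2\le4\eps\max_{x'\in\Omega}\|a_\ell(x')\|_2
\qquad\text{for all }x\in\Omega .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $h_\ell(x)=g+e$, where $g$ lies in a fixed subspace
$\mathcal V$ of dimension at most $m+1$, and $|e|\le\bar e$ entrywise for
$\bar e=\eps\sum_i\lambda_i(x)a_\ell(x^i)$. Let $\mathcal V'$ be spanned by
$\mathcal V$ and the vectors $a_\ell(x^i)$. By \cite[Theorem~3.1]{bss} there
are weights $\omega_v\ge0$, at most $4\dim\mathcal V'$ of them nonzero, such
that $\|y\|_\omega=(\sum_v\omega_vy_v^2)^{1/2}$ satisfies
$\|y\|_2\le\|y\|_\omega\le3\|y\|_2$ for all $y\in\mathcal V'$.

Let $S$ be the support of $\omega$, and let $R\,y|_S$ be the element of
$\mathcal V$ closest to $y$ in $\|\cdot\|_\omega$. This map is linear,
$R\,g|_S=g$, and
\[
\|R\,e|_S\|_2\le\|R\,e|_S\|_\omega\le\|e\|_\omega\le\|\bar e\|_\omega
\le3\|\bar e\|_2 .
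\]
So the error $e-R\,e|_S$ has norm at most $4\|\bar e\|_2$. \qed
\end{proof}

\section{Optimality Results}\label{sec:opt}

We now show that the exponent $\sqrt d/\eps$ is necessary. Since the bound
concerns arbitrary continuous functions, it applies to the last hidden layer
of any replacement network with linear outputs.

\begin{theorem}\label{thm:lower}
There is $c_0>0$ such that the following holds for $d^{-1/2}\le\eps\le c_0$.
There is a NN with $d$ inputs, one hidden ReLU layer and linear outputs, each
of scale at most $1$ on the Euclidean unit ball, with this property. If a
linear space $\mathcal V$ of continuous functions approximates every output
within $\eps$ uniformly on the unit sphere, then
$\dim\mathcal V\ge\exp(c_0\sqrt d/\eps)$.
\end{theorem}

We use three standard facts \cite{atkinson,ball}. First, a coordinate $u$ of a
uniform unit vector of $\R^N$ satisfies $\Pr[|u|>s]\le2e^{-Ns^2/2}$. Second,
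the normalized Gegenbauer polynomials of the unit sphere of $\R^d$ are
\begin{equation}\label{eq:laplace}
P_j(t)=\E\big(t+\mathrm i\,u\sqrt{1-t^2}\big)^j ,
\end{equation}
where $u$ is such a coordinate for $N=d-1$. Third, let $b$ be a continuous
function on the sphere with harmonic components $b_j$, and let $U$ be a
uniform orthogonal matrix. Then, for unit vectors $x$ and $x'$,
\begin{equation}\label{eq:addition}
\E\,b(U^\top x)\,b(U^\top x')=\sum_j\|b_j\|_{L_2}^2P_j(\langle x,x'\rangle),
\end{equation}
where $L_2$ refers to the uniform probability measure.

\begin{proof}
In this proof $n=\lfloor d/2\rfloor$. Put $\eta=600\eps/\sqrt n$, and let $q$
be the largest odd integer such that $M=4q$ is at most $1/(6\eta)$. If $c_0$
is small enough, then
\[
10^{-4}\sqrt d/\eps\le M\le d/3600 ,
\]
and $M$ exceeds any prescribed constant.

\smallskip\noindent\emph{Step 1: the network.} Let
\[
F(x)=\frac1{4\sqrt n}\sum_{i=1}^n
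\big(\ReLU(x_i+\eta)-2\,\ReLU(x_i)+\ReLU(x_i-\eta)\big).
\]
Then $0\le F\le\eta\sqrt n/4=150\eps$ everywhere. The outputs are the
functions $x\mapsto F(Ux)$, where $U$ ranges over a finite $\eps/4$-net of the
orthogonal group in the operator norm. The sensitivity of such an output is
$n^{-1/2}\sum_{i\le n}|(Ux)_i|\le\|x\|_2$. In particular $F$ is $1$-Lipschitz.

\smallskip\noindent\emph{Step 2: two distributions with the same moments.}
Let $T_q$ be the Chebyshev polynomial of degree $q$. Since $q$ is odd,
$Q(t)=(4T_q(t/M)/t)^4$ is a nonnegative polynomial of degree $M-4$ with
$Q(0)=1$. For integers $|t|\le M$ put
\[
w(t)=Q(t)\binom{2M}{M+t}\Big/\binom{2M}M .
\]
The ratio of the binomials is
$\prod_{i=1}^{|t|}(1-\frac{2i-1}{M+i})\le e^{-t^2/(2M)}$. Hence $w(0)=1$ and
\begin{equation}\label{eq:w}
w(t)\le256\,t^{-4}e^{-t^2/(2M)}\qquad(t\ne0).
\end{equation}
A finite difference of order $2M$ annihilates all polynomials of smaller
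degree, so $\sum_t(-1)^tw(t)t^r=0$ for $r\in[M]$. Thus the even and the odd
integers have the same total weight, which lies in $[1,36]$ by \eqref{eq:w}.
Normalizing gives distributions $\mu_0$ on the even and $\mu_1$ on the odd
integers. Their moments agree up to order $M$, and $\mu_0(0)\ge1/36$. By
\eqref{eq:w} and $e^s-1\le se^s$, both satisfy
$\E\,e^{t^2/(2M)}\le1+422/M$.

Let $\nu_a$ be the law of $\xi=\eta(t_1,\dots,t_n)$, with the $t_i$ drawn
independently from $\mu_a$, and put $\nu=\nu_0-\nu_1$. Then $\nu$ annihilates
the polynomials of degree at most $M$. Let $\beta=1/(2M\eta^2)$, so that
$\beta\ge18M$. For small $c_0$, under either law,
\[
\E\,e^{\beta\|\xi\|_2^2}\le e^{422n/M}=e^{844n\eta^2\beta}\le e^{\beta/16}.
\]
For $s\ge1/2$ we have $(2s)^M\le e^{2Ms^2}\le e^{\beta s^2-(\beta-2M)/4}$.
Therefore
\begin{equation}\label{eq:tail}
\int_{\|\xi\|_2>1/2}(2\|\xi\|_2)^M\,d|\nu|\le2e^{-3\beta/16+M/2}\le2e^{-2M}.
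\end{equation}

\smallskip\noindent\emph{Step 3: a signed measure on the sphere.}
For $\|\xi\|_2\le1$, let $\kappa_\xi$ be the law of
$(\xi,(1-\|\xi\|_2^2)^{1/2}\omega)$, where $\omega$ is a uniform unit vector
of $\R^{d-n}$. Put
\[
\Psi=\int_{\|\xi\|_2\le1/2}\kappa_\xi\,d\nu(\xi).
\]
Its total variation is at most $2$. The function $F$ depends only on the first
$n$ coordinates, and on $\eta\mathbb Z^n$ it equals $150\eps$ times the
fraction of zero coordinates. By \eqref{eq:tail},
\begin{equation}\label{eq:corr}
\int F\,d\Psi\ge150\eps\,(1/36-2e^{-2M})\ge3\eps .
\end{equation}
We claim that, for every $j$,
\begin{equation}\label{eq:gamma}
\Big|\iint P_j(\langle x,x'\rangle)\,d\Psi(x)\,d\Psi(x')\Big|
\le20\cdot2^{-M/2}.
\end{equation}

Suppose first that $j\le M$, and fix $x'$. Odd powers of $\omega$ average to
zero, so $\xi\mapsto\int P_j(\langle x,x'\rangle)\,d\kappa_\xi(x)$ is a
polynomial of degree at most $M$. It is bounded by $1$ on the unit ball. By
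the extremal property of Chebyshev polynomials, applied on lines through the
origin, it is bounded by $(2\|\xi\|_2)^M$ whenever $\|\xi\|_2>1/2$. Its
integral against $\nu$ vanishes. So \eqref{eq:tail} bounds the inner integral
in \eqref{eq:gamma} by $2e^{-2M}$, and the double integral by $4e^{-2M}$.

Suppose now that $j>M$. For $\|\xi\|_2,\|\xi'\|_2\le1/2$ we have
$|\langle x,x'\rangle|\le1/4+|\langle\omega,\omega'\rangle|$, which exceeds
$1/2$ with probability at most $2e^{-d/64}$. For $|t|\le1/2$, splitting
\eqref{eq:laplace} according to whether $|u|\le1/2$ gives
$|P_j(t)|\le2^{-j/2}+2e^{-(d-1)/8}$. Since $|P_j|\le1$ on $[-1,1]$ and
$d\ge3600M$, the claim follows.

\smallskip\noindent\emph{Step 4: counting dimensions.}
For a continuous function $b$ on the sphere let
$\widehat b(U)=\int b(U^\top x)\,d\Psi(x)$. By \eqref{eq:addition} and
\eqref{eq:gamma},
$\E\,\widehat b(U)^2\le20\cdot2^{-M/2}\|b\|_{L_2}^2$.

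We may assume that $\mathcal V$ has finite dimension. Restrict it to the
sphere and choose an orthonormal basis $b^1,\dots,b^m$. For every orthogonal
$U$, a nearest element of the net provides a function
$B_U=\sum_i\alpha_i(U)b^i$ within $5\eps/4$ of $x\mapsto F(Ux)$. Hence
$\sum_i\alpha_i(U)^2\le(152\eps)^2$, and \eqref{eq:corr} gives
\[
\sum_i\alpha_i(U)\,\widehat{b^i}(U)=\int B_U(U^\top x)\,d\Psi(x)
\ge3\eps-2\cdot\frac{5\eps}4=\frac\eps2 .
\]
By Cauchy--Schwarz, $\sum_i\widehat{b^i}(U)^2\ge304^{-2}$ for every $U$.
Averaging over $U$ yields $m\ge2^{M/2}/(20\cdot304^2)$. This is at least
$\exp(c_0\sqrt d/\eps)$ for small $c_0$. \qed
\end{proof}

An $\eps$-linear lumping of size $m$ provides such a space $\mathcal V$ of
dimension at most $m+1$. Together with \eqref{eq:size}, this determines the
exponent, even for slowly growing depth.

\begin{corollary}
Let $m(d,k,\eps)$ be the least $m$ such that every NN with $d$ inputs and at
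most $k$ layers has, on every compact set, an $\eps$-linear lumping of size at
most $m$. If $2\le k=o(\log d/\log\log d)$ and $d^{-1/2}\le\eps\le c_0$, then
\[
\log m(d,k,\eps)=d^{1/2+o(1)}/\eps\qquad\text{as }d\to\infty .
\]
\end{corollary}

Corollary~\ref{cor:matrix} asks for less than a linear lumping, because it
controls a single norm of a single layer. Even there a polynomial bound is
impossible in general.

\begin{theorem}\label{thm:lp}
For each $2<p<\infty$ there is $\eps_p>0$ with the following property. For
every $d=4^n$ there is a matrix $A$ of rank at most $d$ such that
$\|\ReLU(A)-B\|_p\le\eps_p\|A\|_p$ implies
$\operatorname{rank}B\ge2^{-12}d^{(\log d-2)/4}$.
\end{theorem}

\begin{proof}
Index rows and columns by the $n\times n$ matrices over $\mathbb F_2$, and
normalize norms and inner products by the uniform probability measure. Let
$j(Z)$ be the corank of $Z$, and put
\[
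A(X,Y)=2-2^{j(X+Y)}=1-\sum_{v\in\mathbb F_2^n\setminus\{0\}}\mathbf 1[Xv=Yv].
\]
Each indicator has rank at most $2^n$, so $A$ has rank at most $4^n$. The
matrix $\ReLU(A)$ is the indicator of $j=0$. The usual count of matrices by
rank shows that corank $j$ has probability at most $4\cdot2^{-j^2}$, and that
corank $0$ has probability at least $1/4$. Hence $\|A\|_p$ is bounded in terms
of $p$ alone.

Let $\psi(Z)=2^{n(n+1)/2}\,\E(-1)^{\operatorname{tr}(\Xi Z)}$, where $\Xi$ is a
uniform invertible matrix. If $Z$ has rank $r$, this expectation equals
$\prod_{i=n-r+1}^n(-1/(2^i-1))$. To see this for $r\ge1$, take
$Z=\mathrm{diag}(I_r,0)$ and let $i\ge2$ be the first index with
$\Xi_{i1}=1$, if there is one. When $i\le r$, add column $1$ to column $i$.
When $i>r$, add row $i$ to row $1$. This is a sign-reversing involution. Only
the matrices with first column $(1,0,\dots,0)^\top$ remain. They contribute
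the factor $-1/(2^n-1)$ and reduce the computation to $n-1$ and $r-1$.

It follows that $\psi$ depends only on the corank $j$, and that
$1\le|\psi|\,2^{-j(j+1)/2}\le4$. Let $\Psi(X,Y)=\psi(X+Y)$ and
$p'=p/(p-1)<2$. Then
\[
|\langle\Psi,\ReLU(A)\rangle|\ge\frac14,\qquad
\|\Psi\|_{p'}^{p'}\le64\sum_{j\ge0}2^{-j^2+p'j(j+1)/2}<\infty .
\]
By H\"older's inequality, a small enough $\eps_p$, independent of $n$, ensures
$|\langle\Psi,B\rangle|\ge1/8$ and $\|B\|_2\le\|B\|_p\le2$. As a convolution
operator, $\Psi$ has norm equal to the largest Fourier coefficient of $\psi$,
namely $2^{n(n+1)/2}/|GL_n(\mathbb F_2)|\le4\cdot2^{-n(n-1)/2}$. The trace
norm of $B$ is at most $\sqrt{\operatorname{rank}B}\,\|B\|_2$. Therefore
$1/8\le8\cdot2^{-n(n-1)/2}\sqrt{\operatorname{rank}B}$, which is the claim.
\qed
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined how far a network can be reduced when its nodes are read as
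linear combinations of a common layer. At fixed depth the worst-case size is
$\exp(\widetilde\Theta(\sqrt d/\eps))$, while any method that only deletes
neurons can be forced to keep $\exp(\Omega(d))$ of them. The result is
asymptotic, and our constants are too large to make it a practical pruning
procedure.

Two questions remain. The first is whether the factor in \eqref{eq:size} that
grows exponentially with $k$ can be removed. The second concerns a single
$\ell_p$ norm, for which we do not claim that Corollary~\ref{cor:matrix} is
optimal. The series in the proof of Theorem~\ref{thm:lp} diverges at $p=2$,
and we do not know whether, at fixed accuracy, polynomially many principal
components always suffice for the ReLU of a matrix of rank $d$.

\end{document}
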